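# The Cost of Clique Decompositions for Kernel Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the kernel of a Markov exponential family can be replaced by a sum of clique kernels. An exact decomposition can fail on every incomplete graph, but the kernel is always dominated by such a sum. We determine how much the diagonal of the kernel must grow in this replacement, for every graph and every number $q$ of states, up to factors depending only on the clique number. On a chain of length $n$ the answer is $\Theta(\min\{n,q^2/\log q\})$. For fixed finite $q$ and bounded clique number, the cost stays bounded exactly on classes of bounded degeneracy. We also treat unequal state spaces and continuous covariates.

## 1 Introduction

Kernel methods for structured prediction, such as sequence annotation, work with exponentially many labelings. They remain tractable when the kernel is a sum $\sum_C k_C(z_C,z'_C)$ over the cliques of a graph, since an estimate then needs only one coefficient per clique configuration. This underlies the kernel conditional random fields (CRFs) of Altun, Smola and Hofmann [2004] and of Lafferty, Zhu and Liu [2004]. It raises the question of how much is lost by using only such kernels.

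Altun et al. [2004, Lemma 5] assert that the kernel of every Markov exponential family has this form. Their argument writes the sufficient statistic as a sum of clique terms, but those terms need not be orthogonal. Hofmann, Schölkopf and Smola [2008, Proposition 20] give the valid identity $k=\sum_{C,D}k_{CD}(z_C,z'_D)$, which runs over all *pairs* of cliques. Similar cross terms appear in the kernel ANOVA decomposition of Ginsbourger et al. [2014]. The Cauchy–Schwarz inequality removes the cross terms, at the price of a factor equal to the number of cliques. We know of no better general bound.

In this paper we find the right price. Let $K$ be the least factor by which the supremum of the diagonal must be allowed to grow for every Markov kernel to be dominated by a sum of clique kernels. If each variable has $q$ states and the largest clique has $\omega$ vertices, Theorem 9 shows that, up to factors $2^{O(\omega)}$,

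$$K\ \asymp\ \max_{\emptyset\ne U\subseteq V}\ \sum_{\substack{S\subseteq U\\ S\text{ a nonempty clique}}}\min\Big\{1,\ \frac{q^{|S|}}{|U|\log q}\Big\}. \tag{1}$$

Thus on chains, grids and planar graphs with finitely many states, the price is bounded independently of the number of variables.

The binary case has classical roots. For $q=2$ and no edges, the little Grothendieck inequality gives $K\le\pi/2$ [Rietz, 1974; Nesterov, 1998]. For $q=2$ and general graphs, one can combine it with Littlewood-type estimates for Sidon constants [Blei, 2001]. The main work here is to obtain the sharp joint dependence on the graph and on $q$. A factor $q/\log q$ also arises, through Gaussian rounding, in the algorithm of Kindler, Kolla and Trevisan [2015] for two-variable constraints.

## 2 Exponential Families

### 2.1 Definitions and Basic Facts

Let $G=(V,E)$ be a finite graph with maximal cliques $\mathcal C$, nonempty cliques $\mathcal S$ and clique number $\omega$. Vertex $v$ has a state space $\mathcal Z_v$ of size $q_v\in\{2,3,\dots,\infty\}$. Put

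$$\mathcal Z_S=\prod_{v\in S}\mathcal Z_v,\qquad \mathcal Z=\mathcal Z_V,\qquad N_S=\prod_{v\in S}(q_v-1).$$

Logarithms are to base 2. We write $a\lesssim b$ if $a\le c^\omega b$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$.

A real kernel $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$ defines the family $p(z|\theta)\propto\exp\langle\Phi(z),\theta\rangle$. Its reproducing kernel Hilbert space $\mathcal H_k$ consists of the functions $\langle\Phi(\cdot),\theta\rangle$. We assume throughout that the *radius* $R(k)=\sup_z k(z,z)^{1/2}$ is finite.

Following Hofmann et al. [2008], call $k$ *compatible* if every $f\in\mathcal H_k$ has the form $\sum_{C\in\mathcal C}f_C(z_C)$. In the setting of the Hammersley–Clifford theorem, this says exactly that every member of the family is Markov with respect to $G$. A *clique sum* is a kernel $\sum_{C\in\mathcal C}k_C(z_C,z'_C)$ with every $k_C$ positive semidefinite.

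**Proposition 1 (No Exact Decomposition)** *If $G$ is not complete, some compatible kernel is not a clique sum.*

**Proof** Take nonadjacent $u,v$ and a point $o\in\mathcal Z$. Let $f(z)=\mathbf 1[z_u\ne o_u]+\mathbf 1[z_v\ne o_v]$ and $k(z,z')=f(z)f(z')$. Let $a$ differ from $o$ only at $u$, and $b$ only at $v$. Then $k(a,b)-k(a,o)-k(o,b)+k(o,o)=1$. This expression vanishes for any $k_C$, because $C$ omits $u$ or $v$. ∎

We therefore ask for domination. Write $k\preceq\bar k$ if $\bar k-k$ is positive semidefinite. Equivalently, $\mathcal H_k\subseteq\mathcal H_{\bar k}$ and the inclusion does not increase norms [Aronszajn, 1950]. The *decomposition constant* $K(G,\mathcal Z)$ is the infimum of all $K$ such that every compatible $k$ admits a clique sum $\bar k$ with

$$k\preceq\bar k,\qquad R(\bar k)^2\le K\,R(k)^2 .$$

### 2.2 Standard Inequalities

For a matrix $A$, let $\|A\|_p$ be the $\ell_p$ norm of its singular values. If $A$ has columns $a_s$, define the norm

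$$\ell(A)=\mathbf E_g\max_s|\langle g,a_s\rangle|,$$

where $g$ is a standard Gaussian vector. Note that $\|a_s\|\le\sqrt{\pi/2}\,\ell(A)$.

Write $x^T=\prod_{v\in T}x_v$, and let $\varepsilon$ be uniform on $\{\pm1\}^V$. A function on this cube has an expansion $Y(\varepsilon)=\sum_T\varepsilon^T\hat Y(T)$. Its degree is the largest $|T|$ with $\hat Y(T)\neq0$. We use four known facts.

**(F1) Chebyshev and Bernstein.** Let $P$ be a polynomial of degree at most $\omega$ with values in a normed space, and let $\|P\|\le1$ on $[-1,1]$. Then $\|P(\tau)\|\le(2\tau)^\omega$ for $\tau\ge1$, and $\|P'(0)\|\le\omega$.

**(F2) Sudakov.** If $m$ columns of $A$ are pairwise at distance at least $\delta$, then $\delta\sqrt{\log m}\le c_0\ell(A)$, where $c_0$ is absolute [Ledoux and Talagrand, 1991].

**(F3) Bonami and Borell.** If $Y$ has degree at most $\omega$ and values in a normed space, then $(\mathbf E\|Y\|^2)^{1/2}\le12^\omega\,\mathbf E\|Y\|$.

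To check this constant, let $\mathcal N_\tau$ multiply $\hat Y(T)$ by $\tau^{|T|}$. For $|\tau|\le1$ this is an averaging operator. Hence it contracts vector-valued $L^2$, and Bonami's bound $\|\mathcal N_{1/\sqrt3}\|_{L^2\to L^4}\le1$ extends to vector values. With (F1) we get $\|Y\|_{L^4}\le\|\mathcal N_{\sqrt3}Y\|_{L^2}\le12^{\omega/2}\|Y\|_{L^2}$. Now use $\|Y\|_{L^2}^3\le\|Y\|_{L^1}\|Y\|_{L^4}^2$.

**(F4) Matrix hypercontractivity.** For matrix-valued $Y$,
$$\sum_T3^{-|T|}\|\hat Y(T)\|_{4/3}^2\le\mathbf E\|Y\|_{4/3}^2 .$$
This is Theorem 1 of Ben-Aroya, Regev and de Wolf [2008] with $p=4/3$, followed by Jensen's inequality. Rectangular matrices are padded with zeros.

## 3 Kernels for Markov Networks

### 3.1 Interactions

Let $k$ be compatible, with feature map $\Phi$ and radius $R$. Fix $o\in\mathcal Z$, and let $z[T]$ agree with $z$ on $T$ and with $o$ elsewhere. As in the Möbius inversion proof of the Hammersley–Clifford theorem [Grimmett, 1973], set

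$$\Phi_S(z)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\Phi(z[T]).$$

This depends only on $z_S$, and $\Phi(z[T])=\sum_{S\subseteq T}\Phi_S(z)$.

**Lemma 2 (Bounded Interactions)** *We have $\Phi_S=0$ unless $S\in\mathcal S\cup\{\emptyset\}$. For all $z\in\mathcal Z$ and $x\in[-1,1]^V$,*

$$\Big\|\sum_Sx^S\Phi_S(z)\Big\|\le6^\omega R,\qquad \sum_S\|\Phi_S(z)\|^2\le36^\omega R^2. \tag{2}$$

**Proof** If $v\in S\setminus C$, pairing $T$ with $T\cup\{v\}$ shows that the alternating sum annihilates functions of $z_C$. Applied to $\langle\Phi,\theta\rangle$ for every $\theta$, this gives the first claim.

The map $F(x)=\sum_Sx^S\Phi_S(z)$ is multiaffine, and on $\{0,1\}^V$ its values are values of $\Phi$. Hence $\|F\|\le R$ on $[0,1]^V$. Let $e=(\frac12,\dots,\frac12)$. For $x\in[-1,1]^V$ and $|\tau|\le1$, the point $e+\tau(x-e)/3$ lies in $[0,1]^V$. Applying (F1) along this line at $\tau=3$ gives the first bound. The second follows from Parseval's identity with $x=\varepsilon$. ∎

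The next lemma divides the radius among the vertices. Isolating a linear part by a random restriction is a familiar device for bounded polynomials; see Dinur et al. [2007].

Suppose $\mathcal Z$ is finite, with one-point factors allowed, and $\Phi$ has values in $\mathbb R^d$. Fix a $d\times d$ matrix $B$ with $\|B\|_2\le1$. For $v\in S$, let $A_{S,v}(z)$ be the matrix with columns $B\Phi_S(s,z_{S\setminus v})$, $s\in\mathcal Z_v$. Put

$$Y_{v,z}(\varepsilon)=\sum_{S\ni v}2^{1-|S|}\varepsilon^{S\setminus v}A_{S,v}(z),\qquad w_v(z)^2=\mathbf E_\varepsilon\,\ell(Y_{v,z}(\varepsilon))^2 .$$

**Lemma 3 (Vertex Widths)** *For every $z$ and $v$,*

$$\sum_{u\in V}w_u(z)\lesssim R,\qquad \sum_{S\ni v}\|B\Phi_S(z)\|^2\lesssim w_v(z)^2. \tag{3}$$

**Proof** Fix $z$, $\varepsilon$, a vector $g$ and a set $W\subseteq V$. For $v\in W$ let

$$Y_v^W=\sum_{S:\,S\cap W=\{v\}}\varepsilon^{S\setminus v}A_{S,v}(z).$$

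Choose a sign $\sigma_v$ and a state $s_v$ maximizing $\sigma_v\langle g,Y_v^We_{s_v}\rangle$. Let $z'$ equal $s_v$ at each $v\in W$ and $z$ elsewhere. Let $x_v=\tau\sigma_v$ on $W$ and $x_v=\varepsilon_v$ elsewhere.

By (2), the polynomial $\tau\mapsto\langle g,B\sum_Sx^S\Phi_S(z')\rangle$ is bounded by $6^\omega R\|B^\top g\|$ on $[-1,1]$. Its derivative at zero is $\sum_{v\in W}\max_s|\langle g,Y_v^We_s\rangle|$. Apply (F1) and average over Gaussian $g$. Since $\mathbf E\|B^\top g\|\le1$,

$$\sum_{v\in W}\ell(Y_v^W)\le\omega6^\omega R.$$

Now take $W$ uniformly at random. We have $\mathbf E[Y_v^W\mid v\in W]=Y_{v,z}(\varepsilon)$, so convexity gives $\sum_v\ell(Y_{v,z}(\varepsilon))\le2\omega6^\omega R$. Averaging over $\varepsilon$ and applying (F3) to each summand proves the first claim.

Column $z_v$ of $Y_{v,z}(\varepsilon)$ has norm at most $\sqrt{\pi/2}\,\ell(Y_{v,z}(\varepsilon))$. Parseval's identity for this column proves the second claim. ∎

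### 3.2 Constructing Clique Kernels

We give each interaction its own scalar product, chosen by duality. For a finitely supported distribution $\mu$ on $\mathcal Z$ and a map $\Psi:\mathcal Z_S\to\mathbb R^d$, set

$$\|\Psi\|_\mu=\operatorname{tr}\big[(\mathbf E_\mu\Psi\Psi^\top)^{1/2}\big].$$

This is the trace norm of the matrix with columns $\sqrt{\mu_S(t)}\,\Psi(t)$, where $\mu_S$ is the marginal on $S$. In particular, $\mu_S\le a\nu_S$ implies $\|\Psi\|_\mu\le\sqrt a\,\|\Psi\|_\nu$.

**Lemma 4 (Duality)** *Let $\mathcal A\subseteq\mathcal S$, and suppose that the $\Phi_S$ with $S\in\mathcal A$ have values in $\mathbb R^d$. Put*

$$\Gamma=\sup_{\mu,\ \|B\|_2\le1}\ \sum_{S\in\mathcal A}\|B\Phi_S\|_\mu .$$

*For every $\eta>0$ there are matrices $M_S\succ0$ such that*

$$k_{\mathcal A}(z,z')=\sum_{S\in\mathcal A}\langle\Phi_S(z),M_S^{-1}\Phi_S(z')\rangle$$

*dominates the kernel with feature map $\sum_{S\in\mathcal A}\Phi_S$, and $R(k_{\mathcal A})\le\Gamma+\eta$.*

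**Proof** We may assume that $\mathcal A\ne\emptyset$. Let $\Sigma=(\Sigma_S)$ range over the closure of the set of tuples $(\mathbf E_\mu\Phi_S\Phi_S^\top)_S$. Let $P$ range over positive semidefinite matrices of trace one. Both sets are compact and convex. The function

$$L(M;\Sigma,P)=\sum_{S\in\mathcal A}\big[\operatorname{tr}(\Sigma_SM_S^{-1})+\operatorname{tr}(PM_S)\big]$$

is continuous, convex in $M=(M_S)$ and linear in $(\Sigma,P)$.

For invertible $\Sigma_S$ and $P$, choose $M_S=P^{-1/2}(P^{1/2}\Sigma_SP^{1/2})^{1/2}P^{-1/2}$, as in the variational formula of Alberti [1983]. Both traces then equal $\operatorname{tr}[(P^{1/2}\Sigma_SP^{1/2})^{1/2}]$. In the singular case, add a multiple of the identity to $\Sigma_S$ and $P$ and let it tend to zero. Taking $B=P^{1/2}$ in the definition of $\Gamma$ shows that $\inf_ML\le2\Gamma$ for all $(\Sigma,P)$.

By Sion's minimax theorem, some $M$ satisfies

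$$\max_{\Sigma,P}L=R(k_{\mathcal A})^2+\Big\|\sum_SM_S\Big\|_\infty\le2(\Gamma+\eta).$$

The product of the two summands is at most $(\Gamma+\eta)^2$ and is invariant under rescaling $M$. We may thus arrange $\sum_SM_S\preceq I$ and $R(k_{\mathcal A})\le\Gamma+\eta$.

For a unit vector $u$ and any vectors $y_S$, the Cauchy–Schwarz inequality gives

$$\Big\langle u,\sum_Sy_S\Big\rangle^2\le\sum_S\langle u,M_Su\rangle\sum_S\langle y_S,M_S^{-1}y_S\rangle\le\sum_S\langle y_S,M_S^{-1}y_S\rangle .$$

With $y_S=\sum_i\alpha_i\Phi_S(z^i)$, for arbitrary points $z^i$ and reals $\alpha_i$, this is the required domination. ∎

To bound $\Gamma$ we must pass from the widths $w_v$ to trace norms. The following estimate is the source of the logarithm in (1).

**Lemma 5 (One Vertex)** *Let $q\ge2$, let $Y:\{\pm1\}^V\to\mathbb R^{d\times q}$, and put $w^2=\mathbf E\,\ell(Y)^2$. Let each $D_T$ be a diagonal $q\times q$ matrix with entries in $[0,q^{-1/2}]$ and trace at most one. Then*

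$$\sum_{|T|\le\omega}\|\hat Y(T)D_T^{1/2}\|_1^2\lesssim\frac q{\log q}\,w^2 .$$

**Proof** For each $\varepsilon$ with $Y(\varepsilon)\ne0$, put $\delta=2c_0\ell(Y(\varepsilon))/\sqrt{\log q}$ and choose a maximal $\delta$-separated set of columns. By (F2) it has at most $q^{1/4}$ members. Replace each column by a nearest member to obtain $Y_1(\varepsilon)$. Put $Y_1(\varepsilon)=0$ if $Y(\varepsilon)=0$, and let $Y_2=Y-Y_1$.

The columns of $Y_2$ have norm at most $\delta$, and $\|D_T^{1/2}\|_2\le1$. Hölder's inequality and Parseval's identity give

$$\sum_T\|\hat Y_2(T)D_T^{1/2}\|_1^2\le\mathbf E\|Y_2\|_2^2\le4c_0^2\frac q{\log q}w^2 .$$

The matrix $Y_1$ has rank at most $q^{1/4}$, and its columns are columns of $Y$. Hence

$$\|Y_1\|_{4/3}^2\le q^{1/8}\|Y_1\|_2^2\le\tfrac\pi2q^{9/8}\ell(Y)^2 .$$

Moreover $\|D_T^{1/2}\|_4^2=(\operatorname{tr}D_T^2)^{1/2}\le q^{-1/4}$. Hölder's inequality and (F4) give

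$$\sum_{|T|\le\omega}\|\hat Y_1(T)D_T^{1/2}\|_1^2\le3^\omega q^{-1/4}\,\mathbf E\|Y_1\|_{4/3}^2\le\tfrac\pi2\,3^\omega q^{7/8}w^2 .$$

Since $q^{7/8}=O(q/\log q)$, the claim follows. ∎

Let $\mathcal A\subseteq\mathcal S$ consist of cliques with $N_S<\infty$. An *assignment of load $\Lambda$* chooses a vertex $h(S)\in S$ for each $S\in\mathcal A$, in such a way that

$$\sum_{S:\,h(S)=v}N_S\le\Lambda\log q_v\quad\text{whenever }q_v<\infty. \tag{4}$$

**Proposition 6 (Upper Bound)** *If $\mathcal S$ is partitioned into $\mathcal E$ and $\mathcal A$, and $\mathcal A$ has an assignment of load $\Lambda$, then $K(G,\mathcal Z)\lesssim1+|\mathcal E|+\Lambda$.*

**Proof** We first show that $\Gamma\lesssim\sqrt\Lambda\,R$. Replacing each infinite $\mathcal Z_v$ by $\{o_v\}$ leaves the $\Phi_S$ with $S\in\mathcal A$ unchanged. For this step we may therefore assume that $\mathcal Z$ is finite and that $\Phi$ has values in $\mathbb R^d$.

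Fix $B$ and $\mu$. Obtain $\nu$ from $\mu$ by resampling each coordinate uniformly, independently with probability $1/2$. For $|T|\le\omega$,

$$\nu_T\ge2^{-\omega}\mu_T,\qquad \nu_T\ge2^{-\omega}/|\mathcal Z_T|. \tag{5}$$

Let $h(S)=v$. Let $\Pi_{S,z}$ be the diagonal matrix of conditional probabilities under $\nu$ of the state at $v$, given $z_{S\setminus v}$. Like $A_{S,v}(z)$, it depends only on $t=z_{S\setminus v}$. Group the columns by $t$, and use the triangle inequality, (5) and $|\mathcal Z_S|\le2^\omega N_S$. This gives

$$\|B\Phi_S\|_\mu\lesssim\sum_t\sqrt{\nu_{S\setminus v}(t)}\,\|A_{S,v}(t)\Pi_{S,t}^{1/2}\|_1\lesssim\sqrt{\frac{N_S}{q_v}}\ \mathbf E_\nu\|A_{S,v}(z)\Pi_{S,z}^{1/2}\|_1 .$$

Obtain $D_{S,z}$ from $\Pi_{S,z}$ by setting to zero the entries larger than $q_v^{-1/2}$. Such an entry $a$ satisfies $\sqrt a\le q_v^{1/4}a$. Estimating the corresponding columns one at a time, we get

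$$\|B\Phi_S\|_\mu\lesssim\sqrt{\frac{N_S}{q_v}}\ \mathbf E_\nu b_S(z),\qquad b_S(z)=\|A_{S,v}(z)D_{S,z}^{1/2}\|_1+q_v^{1/4}\|B\Phi_S(z)\| .$$

Now $A_{S,v}(z)=2^{|S|-1}\hat Y_{v,z}(S\setminus v)$, and different cliques $S\ni v$ give different sets $S\setminus v$. Lemma 5 and the second part of (3) therefore yield

$$\sum_{S:\,h(S)=v}b_S(z)^2\lesssim\frac{q_v}{\log q_v}\,w_v(z)^2 .$$

By the Cauchy–Schwarz inequality, (4) and the first part of (3),

$$\sum_{S\in\mathcal A}\|B\Phi_S\|_\mu\lesssim\mathbf E_\nu\sum_{v\in h(\mathcal A)}\sqrt{\frac{\Lambda\log q_v}{q_v}}\sqrt{\frac{q_v}{\log q_v}}\;w_v(z)\lesssim\sqrt\Lambda\,R .$$

Return to the original space. We may assume $R>0$ and take $k_{\mathcal A}$ from Lemma 4 with $\eta=R$. Set

$$\bar k(z,z')=2k_{\mathcal A}(z,z')+2(1+|\mathcal E|)\sum_{S\in\mathcal E\cup\{\emptyset\}}\langle\Phi_S(z),\Phi_S(z')\rangle. \tag{6}$$

Placing each $S$ in a maximal clique shows that $\bar k$ is a clique sum. Since $\Phi=\sum_S\Phi_S$, Lemma 4 and the Cauchy–Schwarz inequality give $k\preceq\bar k$. By (2), $R(\bar k)^2\lesssim(1+\Lambda+|\mathcal E|)R^2$. ∎

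The features in (6) are bounded linear images of finite differences of $\Phi$. In particular, $\bar k$ is continuous whenever $k$ is.

### 3.3 Kernels That Are Hard to Decompose

A *box* is a finite set $\mathcal Y=\prod_v\mathcal Y_v\subseteq\mathcal Z$ with $|\mathcal Y|\ge2$. Define

$$N_S(\mathcal Y)=\prod_{v\in S}(|\mathcal Y_v|-1),\qquad \kappa(\mathcal Y)=\sum_{S\in\mathcal S}\min\Big\{1,\frac{N_S(\mathcal Y)}{\log|\mathcal Y|}\Big\}.$$

The lower bound uses random features in dimension about $\log|\mathcal Y|$. Related random constructions give large violations of Bell and steering inequalities [Junge and Palazuelos, 2011; Horodecki, Marciniak and Yin, 2014].

**Proposition 7 (Lower Bound)** *Every box satisfies $K(G,\mathcal Z)\ge\kappa(\mathcal Y)/(54\cdot2^\omega)$.*

**Proof** A compatible kernel on $\mathcal Y$ extends to $\mathcal Z$, with the same radius, by coordinatewise retraction. Clique sums restrict to clique sums. So we may take $\mathcal Z=\mathcal Y$, with the uniform distribution, and write $N_S=N_S(\mathcal Y)$. Below, $S$ ranges over the cliques in $\mathcal S$ with $N_S\ge1$.

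Let $F_S\subseteq L^2(\mathcal Y)$ be the tensor product over $v\in S$ of the mean-zero functions of $z_v$. These spaces are mutually orthogonal, and $\dim F_S=N_S$. Let $\varphi_S(z)\in\mathbb R^{N_S}$ list an orthonormal basis of $F_S$. Invariance under permutations of the states gives $\|\varphi_S(z)\|^2=N_S$.

Put $d=\lceil\log|\mathcal Y|\rceil$, $r_S=\min\{d,N_S\}$ and $\rho=\sum_Sr_S$. With independent standard Gaussian $d\times N_S$ matrices $X_S$, set

$$\Phi(z)=\sum_S\sqrt{r_S/N_S}\;X_S\varphi_S(z).$$

Its kernel $k$ is compatible, and $\Phi(z)\sim\mathcal N(0,\rho I_d)$ for each $z$. By Gaussian concentration,

$$\mathbf E\,R(k)\le\sqrt\rho\,\big(\sqrt d+\sqrt{2\ln|\mathcal Y|}\big)\le3\sqrt{\rho d}. \tag{7}$$

Choose $d\times N_S$ contractions $U_S$ with $\operatorname{tr}(U_SX_S^\top)=\|X_S\|_1$. Define $T:L^2(\mathcal Y)\to\mathbb R^d$ by $Tf=\sum_SU_S\mathbf E_z[f\varphi_S]$. For a kernel $k'=\sum_jf_j\otimes f_j$, viewed as an integral operator, let

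$$Q(k')=\operatorname{tr}(Tk'T^*)=\sum_j\|Tf_j\|^2 .$$

This functional is additive, and monotone for $\preceq$.

If $f$ depends only on $z_C$, then only the sets $S\subseteq C$ contribute to $Tf$, so $\|Tf\|^2\le2^\omega\mathbf E_zf^2$. Every clique sum thus has $Q(\bar k)\le2^\omega\mathbf E_z\bar k(z,z)$. Writing $K=K(G,\mathcal Y)$, we conclude that

$$\sqrt{2^\omega K}\,R(k)\ge\sqrt{Q(k)}=\Big\|\sum_S\sqrt{\tfrac{r_S}{N_S}}\,U_SX_S^\top\Big\|_2\ge\frac1{\sqrt d}\sum_S\sqrt{\tfrac{r_S}{N_S}}\,\|X_S\|_1. \tag{8}$$

A standard Gaussian $d\times N$ matrix has $\mathbf E\|X\|_2^2=dN$ and $\mathbf E\|X\|_4^4=dN(d+N+1)$. By Hölder's inequality,

$$\mathbf E\|X\|_1\ge\frac{(\mathbf E\|X\|_2^2)^{3/2}}{(\mathbf E\|X\|_4^4)^{1/2}}\ge\sqrt{dN\min\{d,N\}/3}.$$

So the right side of (8) has mean at least $\rho/\sqrt3$. Together with (7), this gives $K\ge\rho/(27\cdot2^\omega d)$. Finally $d\le2\log|\mathcal Y|$, so $\rho/d\ge\kappa(\mathcal Y)/2$. ∎

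## 4 The Decomposition Constant

It remains to show that the two bounds meet. For a nonempty set $U$ of vertices with finite state spaces, let $\mathcal Z[U]$ be the box with factors $\mathcal Z_v$ on $U$ and $\{o_v\}$ elsewhere.

**Lemma 8 (Greedy Assignment)** *Suppose that $\kappa(\mathcal Z[U])\le\kappa$ for all such $U$. Let $\mathcal B\subseteq\mathcal S$ be a family on which $N_S$ is finite and $\lfloor\log N_S\rfloor$ takes $J$ values. After at most $J\kappa$ cliques are discarded, $\mathcal B$ has an assignment of load $2\omega J\kappa$.*

**Proof** Loads and numbers of discarded cliques add, so it suffices to treat one class $2^j\le N_S<2^{j+1}$. Let $m(U)$ count its members inside $U$, and put $H(U)=\sum_{v\in U}\log q_v$. For nonempty $U$ the hypothesis gives

$$m(U)\min\{1,2^j/H(U)\}\le\kappa .$$

Start with $U$ equal to the set of all vertices with finite state spaces. While $H(U)\ge2^j$, the members inside $U$ have total size at most $\omega\kappa2^{-j}H(U)$. Hence some $v\in U$ lies in at most $\omega\kappa2^{-j}\log q_v$ of them. Assign these to $v$, which satisfies (4) with $\Lambda=2\omega\kappa$, and delete $v$ from $U$.

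Once $H(U)<2^j$, at most $\kappa$ members remain. We discard them. ∎

**Theorem 9 (Optimal Kernel Decomposition)** *Let every variable have $q$ states. For $q<\infty$, let $\kappa_q(G)$ be the right side of (1), and let $\kappa_\infty(G)=|\mathcal S|$. There is an absolute constant $c$ such that, for every graph $G$ and every $2\le q\le\infty$,*

$$c^{-\omega}\kappa_q(G)\le K(G,\mathcal Z)\le c^{\omega}\kappa_q(G).$$

**Proof** Let $q<\infty$, and put $\kappa=\max_U\kappa(\mathcal Z[U])$. A single vertex shows that $\kappa\ge1$, and $q/2\le q-1\le q$ shows that $\kappa\asymp\kappa_q(G)$. Proposition 7 gives the lower bound. The numbers $N_S=(q-1)^{|S|}$ take at most $\omega$ values. So Lemma 8 with $\mathcal B=\mathcal S$, followed by Proposition 6, gives the upper bound.

For $q=\infty$, use Proposition 6 with $\mathcal E=\mathcal S$. A box whose factors all have size $p$, with $p-1\ge|V|\log p$, has $\kappa(\mathcal Y)=|\mathcal S|$. Proposition 7 completes the proof. ∎

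Thus a factor of the order of the number of cliques is unavoidable for unrestricted kernels on infinite state spaces. For finite state spaces it can be far too large. The same argument covers mixed cases.

**Theorem 10 (Arbitrary State Spaces)** *Let $\kappa^*=\sup_{\mathcal Y}\kappa(\mathcal Y)$, taken over all boxes, and suppose that the finite numbers among the $q_v$ take $b$ distinct values. Then*

$$\kappa^*\lesssim K(G,\mathcal Z)\lesssim\kappa^*\min\{(b+1)^\omega,\ \log(2\kappa^*)\}.$$

*In particular, $K(G,\mathcal Z)\asymp\kappa^*$ if every variable has either $q$ or infinitely many states.*

**Proof** The lower bound is Proposition 7. A two-point box shows that $\kappa^*\ge1$. Put $m=\lfloor\kappa^*\rfloor+1$ and $D=(2m\omega)^2$.

Suppose that $m$ cliques have $N_S\ge D$. Form a box with $\min\{q_v,D+1\}$ states at each vertex of their union and one state elsewhere. These cliques still have $N_S(\mathcal Y)\ge D$, while

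$$\log|\mathcal Y|\le m\omega\log(D+1)\le2m\omega\sqrt D=D .$$

Hence $\kappa(\mathcal Y)\ge m$, a contradiction.

So at most $\kappa^*$ cliques have $N_S\ge D$, and we put them in $\mathcal E$. On the others, $\lfloor\log N_S\rfloor$ takes at most $(b+1)^\omega$ values, and also at most $1+\log D\lesssim\log(2\kappa^*)$ values. Apply Lemma 8 and Proposition 6. ∎

Recall that the *degeneracy* $\delta$ of $G$ is the largest minimum degree of a subgraph. The vertices can be ordered so that each has at most $\delta$ later neighbors. Consequently $\omega\le\delta+1$, and each vertex is the first vertex of at most $2^\delta$ cliques.

**Corollary 11 (Sparse and Dense Graphs)** *Let every variable have $q<\infty$ states. The following hold with absolute constants.*

1. *For a tree on $n\ge2$ vertices, $K=\Theta(\min\{n,\ q^2/\log q\})$.*
2. *For the complete bipartite graph with $n$ vertices on each side, $K=\Theta(\min\{n^2,\ nq^2/\log q\})$.*
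3. *For a graph of degeneracy $\delta$, we have $c^{-\omega}\delta\le K\le c^{\delta+1}q^\omega/\log q$.*

*For fixed $q$, $K$ is therefore bounded on a class of graphs of bounded clique number if and only if the class has bounded degeneracy.*

**Proof** For the first two claims, $U=V$ in (1) gives the lower bounds. For the upper bounds, a set $U$ spans fewer than $|U|$ edges in the first case and at most $n|U|/2$ in the second.

For the third claim, any $U$ contains at most $2^\delta|U|$ cliques, so $\kappa_q(G)\le2^\delta q^\omega/\log q$. Conversely, some $U$ spans at least $\delta|U|/2$ edges, and each of them contributes at least $1/|U|$ to (1). ∎

## 5 Conditional Random Fields

In a CRF we have $z=(x,y)$, where the labels $y$ are discrete and the covariates $x$ are often continuous. Consider a chain of $n$ labels with a continuous covariate $x_t$ attached to each $y_t$. Boxes with many covariate values show that $\kappa^*\ge n$, so the decomposition constant is $\Theta(n)$.

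This growth disappears if each covariate enters through boundedly many features, as it does for polynomial kernels of fixed degree in a fixed dimension.

**Proposition 12 (Finite Rank)** *Let $G$ have degeneracy $\delta$. For each $v$, let $F_v$ be a space of bounded functions on $\mathcal Z_v$ that contains the constants and has dimension at most $p$. If $k$ is compatible and $\mathcal H_k\subseteq\bigotimes_vF_v$, then some clique sum $\bar k\succeq k$ has*

$$R(\bar k)^2\lesssim2^\delta p^\omega R(k)^2 .$$

**Proof** We may take $\Phi$ to have values in $\mathbb R^d$. The coordinates of $\Phi_S$ lie in $F_S=\bigotimes_{v\in S}F_v$.

By Kiefer and Wolfowitz [1960], a compact set spanning $\mathbb R^r$ carries a finitely supported distribution whose second moment matrix $M$ satisfies $\langle a,M^{-1}a\rangle\le r$ on the set. Apply this to the closure of the image of $\mathcal Z_v$ under a basis of $F_v$, and move the atoms slightly so that they lie in the image. We obtain a finitely supported $\xi_v$ with $\sup f^2\le2p\,\mathbf E_{\xi_v}f^2$ for all $f\in F_v$.

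Fix $B$ and $\mu$. Obtain $\nu$ from $\mu$ by resampling each coordinate from $\xi_v$, independently with probability $1/2$. Then $\nu_S\ge2^{-\omega}\mu_S$ and $\nu_S\ge2^{-\omega}\bigotimes_{v\in S}\xi_v$. Using the previous bound one variable at a time gives

$$\sup f^2\le(4p)^\omega\,\mathbf E_\nu f^2\qquad(f\in F_S).$$

An $L^2(\nu)$-orthonormal basis $\varphi$ of $F_S$ therefore has $\|\varphi(z)\|^2\le(4p)^\omega$. Since $B\Phi_S=L\varphi$ with $L=\mathbf E_\nu[B\Phi_S\varphi^\top]$,

$$\|B\Phi_S\|_\mu\lesssim\|B\Phi_S\|_\nu=\|L\|_1\le(4p)^{\omega/2}\,\mathbf E_\nu\|B\Phi_S(z)\| .$$

Group the cliques by their first vertex, and apply Lemma 3 on $\prod_v\{o_v,z_v\}$. The Cauchy–Schwarz inequality gives $\sum_{S\in\mathcal S}\|B\Phi_S(z)\|\lesssim2^{\delta/2}R(k)$ for every $z$. Thus $\Gamma^2\lesssim2^\delta p^\omega R(k)^2$ for $\mathcal A=\mathcal S$. Now use Lemma 4 and (6) with $\mathcal E=\emptyset$. ∎

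For the chain above, with $q$ labels and $p$ features per covariate, the cost is $O(\max\{p,q\}^2)$ whatever the length.

**Remark 13 (Estimation)** Suppose that $k\preceq\bar k=\sum_Ck_C$. By Aronszajn [1950], every $f\in\mathcal H_k$ can be written as

$$f=\sum_Cf_C,\qquad\sum_C\|f_C\|_{k_C}^2\le\|f\|_k^2 .$$

Hence the minimum of a norm-regularized conditional log-loss over $\mathcal H_{\bar k}$ is no larger than its minimum over $\mathcal H_k$. The minimizer over $\mathcal H_{\bar k}$ has the cliquewise expansion of Altun et al. [2004, Corollary 8]. The product of squared radius and squared norm, which enters the usual generalization bounds, grows by at most $R(\bar k)^2/R(k)^2$. This is the ratio bounded above.

## 6 Discussion

Clique sums do not exhaust the Markov kernels. On sparse graphs with finitely many states or features, however, they dominate all of them at a cost independent of the size of the graph. Theorem 9 gives the order of this cost on every graph.

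Three questions remain. First, our bounds agree only up to factors exponential in $\omega$. Some such loss is inherent in (1), since a complete graph has $K=1$ but $\kappa_2(G)\ge(2^\omega-1)/\omega$. A formula with absolute constants would need a different graph parameter. Second, when the state spaces have unboundedly many different sizes, Theorem 10 leaves a logarithmic gap. Third, the matrices $M_S$ come from a minimax argument, and we have not shown that they can be computed efficiently.

## References

P. M. Alberti. A note on the transition probability over C\*-algebras. *Lett. Math. Phys.* 7, 1983.

Y. Altun, A. J. Smola and T. Hofmann. Exponential families for conditional random fields. *UAI*, 2004. arXiv:1207.4131.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

A. Ben-Aroya, O. Regev and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008. arXiv:0705.3806.

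R. Blei. *Analysis in Integer and Fractional Dimensions*. Cambridge University Press, 2001.

I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 2007.

D. Ginsbourger, O. Roustant et al. On ANOVA decompositions of kernels and Gaussian random field paths. arXiv:1409.6008, 2014.

G. R. Grimmett. A theorem about random fields. *Bull. London Math. Soc.* 5, 1973.

T. Hofmann, B. Schölkopf and A. J. Smola. Kernel methods in machine learning. *Ann. Statist.* 36, 2008.

M. Horodecki, M. Marciniak and Z. Yin. Operator space approach to steering inequality. arXiv:1405.1945, 2014.

M. Junge and C. Palazuelos. Large violation of Bell inequalities with low entanglement. *Comm. Math. Phys.* 306, 2011.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

G. Kindler, A. Kolla and L. Trevisan. Approximation of non-boolean 2CSP. arXiv:1504.00681, 2015.

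J. Lafferty, X. Zhu and Y. Liu. Kernel conditional random fields: representation and clique selection. *ICML*, 2004.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.

R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.* 19, 1974.
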